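# A PIVOT REPLACES COVERAGE: THE REPLAY COMPLEXITY OF MEMORY CONSOLIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classes written into a softmax head by separate fits end up in separate reference frames, and the head then confuses them. The known remedy with a geometry-independent guarantee is covering replay, in which every write revisits every earlier class. We ask how much of that replay is needed. In the Gaussian population model of batched consolidation, keeping every pair of $n$ arriving classes within $\varepsilon$ of its Bayes error takes $\Theta(\min\{n,\varepsilon^{-1/2}\})$ exemplars per class. The $\varepsilon^{-1/2}$ rate is attained online, in every geometry, by revisiting at most two old classes per arrival. The lower bound holds even offline. We then charge for replay and determine the optimal competitive ratio over $T$ queries. It is $\Theta(T)$ without replay and $\Theta(T^{1/2})$ with covering replay. With partial replay it is $\Theta(T^{1/3})$ for deterministic policies and $\Theta(T^{1/4})$ for randomized ones. Both gains over coverage disappear in the worst case if the bias correction prescribed in earlier work is made compulsory.

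## 1 INTRODUCTION

A learner with a frozen encoder consolidates a class by fitting a row for it in a linear head. A cross-entropy fit determines its rows only up to a common affine function, the *frame*, and different fits choose different frames. Anonymous (2026), cited below as RBG, computes the error this causes. RBG proves that policies which never revisit a written class have unbounded competitive ratio. It also proves that policies which revisit all written classes at every write recover the classical scheduling guarantees, provided the price of a write does not grow with the store.

That proviso sets aside the work of replay. Revisiting all earlier classes at each of $n$ arrivals processes $\Theta(n^2)$ exemplars, and RBG has no guarantee for the classes that a smaller replay set leaves out. So *how much replay does a geometry-independent guarantee require?*

At any fixed accuracy, the amount per class does not grow with the store. Fit every new class against many copies of one fixed class, the *pivot*. The resulting frames are all different, but they differ by a uniform shrinking of the head, which moves no decision boundary. Only the pivot's own row is wrong. One further fit, of the pivot against its nearest neighbour, makes that error small relative to every other class at once. A rigidity argument shows that no scheme does better by more than a constant factor.

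**The model.** Class $j$ has features distributed as $N(\mu_j,I)$ in $\mathbb R^d$, with distinct means. A write is a population cross-entropy fit in the gauge that RBG selects. A query to an unwritten class pays rent, and a query to a written class pays for the error of its pairs above their Bayes values. Section 3 gives the definitions and lists three departures from RBG.

**Contributions.**

1. *Alignment without coverage* (Section 4). Writes of size $M$ keep all pairs without the pivot exactly Bayes, and all pairs with it within $112/M^2$, in every geometry.
2. *An inverse-square-root replay law* (Section 5). Accuracy $\varepsilon$ costs $\Theta(\min\{n,\varepsilon^{-1/2}\})$ exemplars per class.
3. *The competitive frontier with priced replay* (Section 6). Four policy classes have optimal ratios of order $T$, $T^{1/2}$, $T^{1/3}$ and $T^{1/4}$.
4. *The price of the scalar correction* (Section 7). If RBG's offsets must be applied, covering replay is optimal in order for both problems.

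## 2 RELATED WORK

**Consolidation and online algorithms.** The operators, the pairwise accounting and the rent model come from RBG, which reduces covering replay at a fixed price to dynamic TCP acknowledgment (Dooly et al., 2001). RBG notes that store-dependent prices and the choice of coverage lie outside its theorems (its Proposition 5 and Appendix H.1). At horizon $T$, its Theorem 4 gives a lower bound of order $\sqrt T$ for policies without replay. We raise this to order $T$, and we beat every mixture of unanchored and covering writes by a polynomial factor. Our randomized lower bounds use the averaging principle of Yao (1977).

**Reference classes and rigidity.** Recovering a multinomial logit from binary fits against one baseline class is due to Begg & Gray (1984), and Lemma 1(a) is that idea in RBG's gauge. Their baseline row is fixed at zero. Here every fit overwrites it, and the problem is to bound the resulting damage from both sides. RBG's Proposition 15 observes that a mismatch parallel to a pair's displacement can be harmless when the two means have equal norm. Our lower bound is a quantitative use of a standard fact about parallel redrawings: the pairwise directions of a non-collinear point set determine it up to translation and scale (Whiteley, 1996; Zhao & Zelazo, 2016).

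**Replay budgets.** Chen et al. (2022) bound the memory that continual learning needs. Prabhu et al. (2023) argue that computation is the scarcer resource, and computation is what we count. Lanzillotta et al. (2025) trace the failure of small buffers to poorly estimated class statistics, an effect absent from a population model. Dai et al. (2026) bound the time between rehearsals of a class. Khademi Nori & Wang (2026) bound cross-task confusion for prototype heads in terms of a margin. Our guarantees need no margin, and an old class need never be rehearsed unless it is the pivot or the pivot's nearest neighbour.

## 3 THE WRITE OPERATORS

Put $g_j(x)=\mu_j^\top x-\frac12\|\mu_j\|^2$. The Bayes rule for a pair $(i,j)$ is the sign of $g_i-g_j$.

**Definition 1 (Writes).** A *write* is a multiset $F$ of arrived classes with at least two distinct members. Its *size* $|F|$ counts exemplars, that is, members with multiplicity. If $\pi_i$ is the share of class $i$ in $F$, the write sets

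$$h_j=g_j-\sum_i\pi_i g_i\qquad\text{for every }j\in F,\tag{1}$$

and leaves the other rows alone. A write is *unanchored* if it contains no previously written class, and *covering* if it contains all of them.

Equation (1) is RBG's Lemma 7. It is the population optimum under a vanishing count-weighted ridge, with log-count terms removed and biases centred. We take it as the definition and import no other result.

A policy may also add any constant to any row for free. Our upper bounds add none, and our lower bounds allow all such constants.

For written classes $i$ and $j$, let $e_{\rm bal}(i,j)$ be the mean of the two error probabilities of the rule "$i$ if $h_i\ge h_j$". The pair's *excess* and a class's *load* are

$$\xi(i,j)=e_{\rm bal}(i,j)-\Phi\big(-\tfrac12\|\mu_i-\mu_j\|\big)\ge0,\qquad L(i)=\sum_{j\ne i\text{ written}}\xi(i,j).$$

Two classes with the same last write, and the same added constant, have zero excess.

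**Assumption A1 (Costs).** Each of $T$ rounds consists of arrivals, then writes, then one query to an arrived class. An arrival reveals the class's mean. A write costs $K+c|F|$. A query to class $i$ costs $r$ if $i$ is unwritten and $\ell L(i)$ otherwise. The constants $K\ge0$ and $c,r,\ell>0$ are fixed.

*Remark 1 (Departures from RBG).* First, every exemplar in a fit is charged, including replayed ones. Second, a write may consist of old classes only. Third, RBG's cost assumption adds the offset $-\frac12\sum_i\pi_i\|\mu_i\|^2$ to each row in (1), whereas here the offset is optional. Section 7 determines what happens when it is compulsory.

## 4 THE PIVOT

**Lemma 1 (A shared anchor).** *Let $A$ be a nonempty multiset of size $M-1$, and let $J$ be a set of classes outside $A$. Suppose that each $j\in J$ was last written by $A+\{j\}$, and that the classes of $A$ were last written by $A+\{z\}$ for some $z\in J$.*

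***(a)*** *Every pair inside $J$, and every pair inside $A$, has zero excess.*

***(b)*** *Let $j\in J$ and $a\in A$. If $\|\mu_j-\mu_z\|\le\Lambda\|\mu_j-\mu_a\|$ with $\Lambda\ge1$ and $M\ge8\Lambda^2$, then $\xi(j,a)\le7\Lambda^4/M^2$.*

*Proof idea (Appendix A).* For $i,j\in J$ and $a\in A$, equation (1) gives

$$h_i-h_j=\Big(1-\frac1M\Big)(g_i-g_j),\qquad h_j-h_a=(g_j-g_a)-\frac1M(g_j-g_z).\tag{2}$$

The first rule is Bayes. The second is a perturbation of an optimal rule, so its excess is of second order.

The geometry enters only through $\Lambda$, and the policy controls $\Lambda$ by choosing $z$.

**Definition 2 (Pivot writes).** Fix a class $p$ and an integer $M\ge32$, and let $A$ consist of $M-1$ copies of $p$. To *insert* $j$, write $A+\{j\}$ and then $A+\{z\}$, where $z$ is nearest to $p$ among the classes inserted so far, $j$ included. To *build* a set $V\ni p$, start afresh and insert each class of $V\setminus\{p\}$.

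An insertion uses $2M$ exemplars and revisits at most two old classes.

**Corollary 2 (Geometry-independence).** *Suppose the written classes are $p$ and the inserted ones. Then every pair without $p$ has zero excess, and every pair with $p$ has excess at most $112/M^2$. Under a uniform prior on these classes, the multiclass error of the argmax rule is within $224/M^2$ of the Bayes error.*

## 5 RIGIDITY AND THE REPLAY LAW

The lower bounds in this section and the next use the regular simplex $\mu_j=e_j$, where the $e_j$ are the standard basis vectors. For $i\notin S$, write $L_S(i)=\sum_{s\in S}\xi(i,s)$.

**Lemma 3 (Rigidity).** *On the simplex, consider a run of consecutive writes, each of size at most $N$, during which class $y$ is written for the first time. Let $S$ be a set of at least two classes that were written before the run and are untouched by it. Put $\tau=|S|/(2800N^2)$.*

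*Fix any moment of the run at which $y$ is written. Let $J$ consist of two other classes from $y$'s last write at that moment, or of the only other class if there is just one. Then either $L_S(y)\ge\tau$ at that moment, or some $u\in J$ has $L_S(u)\ge\tau$ at the end of the run.*

*Proof idea (Appendix B).* If all excesses were tiny, the row directions would be close to a scaled and translated copy of the means. The new row forces the scale to be at most $1-1/N$. Two rows from one write force it to be $1$. The set $J$ names in advance the rows where this conflict will show, so later writes cannot move it elsewhere.

Now let $n$ classes arrive one at a time. After each arrival from the second on, a rule must make writes that leave all arrived classes written and every excess at most $\varepsilon$. Let $R(n,\varepsilon)$ be the least total write size that an online rule can guarantee over all means in all dimensions.

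**Theorem 4 (Replay law).** *For $n\ge2$ and $0\le\varepsilon\le1$, with absolute constants,*

$$R(n,\varepsilon)=\Theta\big(n\min\{n,\varepsilon^{-1/2}\}\big).$$

*The lower bound holds on the simplex, even for a rule that knows all the means in advance.*

*In words:* exact alignment costs as much as coverage, while any fixed tolerance costs a constant amount per class.

Unequal multiplicities are used only to handle widely varying distances.

**Corollary 5 (Class-balanced replay).** *Suppose the ratio of the largest to the smallest distance between means is at most a known $\Lambda$. For $0<\varepsilon\le1$, excess $\varepsilon$ can be maintained with one write per arrival, of size $O(\Lambda^2\varepsilon^{-1/2})$, in which all multiplicities are one.*

For such writes, size counts distinct classes, and the count-weighted ridge selects the same rows as the ordinary ridge. The simplex has $\Lambda=1$, so the dependence on $\varepsilon$ remains optimal.

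## 6 THE COMPETITIVE FRONTIER

A policy's *ratio at horizon $T$* is the supremum of $\mathbb E[\text{cost}]/\mathrm{OPT}$ over all instances with $T$ rounds, with any finite number of classes and any dimension. Instances are fixed in advance, and $\mathrm{OPT}$ is the offline optimum.

**Theorem 6 (Four exponents).** *Under Assumption A1 the optimal ratios are as follows, with constants depending only on $K,c,r,\ell$.*

| Writes available to the policy | Deterministic | Randomized |
|---|---|---|
| Unanchored | $\Theta(T)$ | $\Theta(T)$ |
| Covering, with or without unanchored | $\Theta(T^{1/2})$ | $\Theta(T^{1/2})$ |
| All | $\Theta(T^{1/3})$ | $\Theta(T^{1/4})$ |

*The upper bounds do not require knowledge of $T$. The lower bounds hold on the simplex, against an offline schedule that makes a single write.*

*Proof idea (Appendices D and E).* If $k$ classes are queried, the optimum pays $\Omega(k)$, and pivot writes cost $O(kM)$. Against a deterministic policy the adversary can query the pivot, whose load is $O(k/M^2)$. Balancing $kM$ with $Tk/M^2$ gives $M=T^{1/3}$.

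A random pivot lowers the expected load to $O(1/M^2)$. Joint refits are affordable while $k\le M$, and $M=T^{1/4}$ then suffices.

For the lower bounds, the classes that will be queried are hidden among many others and revealed one at a time. Lemma 3 makes the policy pay for each of them, in replay or in excess.

## 7 THE PRICE OF THE SCALAR CORRECTION

RBG splits frame mismatch into a vector part and a scalar part, and removes the scalar part with the offsets of Remark 1. In the first identity of (2), however, the two parts compensate each other: one shrinks the direction, and the other shrinks the threshold by the same factor. Removing only one of them destroys this.

**Proposition 7 (Compulsory offsets).** *Suppose every row must carry exactly the offset of Remark 1. Then $R(n,\varepsilon)=\Theta(n^2)$ for all $0\le\varepsilon\le1/4$. With all writes available, the optimal ratio is $\Theta(T^{1/2})$, deterministic or randomized. On instances whose means have equal norms, Theorems 4 and 6 hold unchanged.*

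*In words:* a correction that costs nothing to apply raises the optimal randomized ratio from order $T^{1/4}$ to order $T^{1/2}$. Appendix F gives the proof.

## 8 LIMITATIONS AND OUTLOOK

These are population results about the operator (1), and we report no experiments. As RBG points out, a writer allowed to edit row directions directly has no frame mismatch at all. If unequal loss weights were free, the pivot's $M$ copies would measure class imbalance rather than computation; Corollary 5 does not depend on that distinction. The exponents of Theorem 6 use RBG's convention of summing excess over pairs, while Theorem 4 uses no query-cost convention.

The lower bounds use a dimension that grows with $n$ or $T$, and we have not optimized constants. We do not know whether class-balanced writes can achieve a cost per class independent of both $n$ and $\Lambda$.

## REFERENCES

Anonymous. Revisability buys geometry-independence: Competitive analysis of batched memory consolidation. Submission to ICLR 2027, 2026.

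C. B. Begg and R. Gray. Calculation of polychotomous logistic regression parameters using individualized regressions. *Biometrika*, 71(1):11–18, 1984.

X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. arXiv:2204.10830, 2022.

C. Dai, N. Roongjirarat, and F. Ye. Beyond class marginals: Bounding rehearsal gaps without freezing class co-occurrence. arXiv:2609.25735, 2026.

D. R. Dooly, S. A. Goldman, and S. D. Scott. On-line analysis of the TCP acknowledgment delay problem. *Journal of the ACM*, 48:243–273, 2001.

M. Khademi Nori and G. Wang. A Mahalanobis margin bound on task confusion in pretrained class-incremental learning: From infeasibility to exponential attenuation. arXiv:2612.10430, 2026.

G. Lanzillotta, D. Meier, and T. Hofmann. Heads collapse, features stay: Why replay needs big buffers. arXiv:2512.07400, 2025.

A. Prabhu et al. Computationally budgeted continual learning: What does matter? arXiv:2303.11165, 2023.

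W. Whiteley. Some matroids from discrete applied geometry. In *Matroid Theory*, Contemporary Mathematics 197, 1996.

A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, 1977.

S. Zhao and D. Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. *IEEE Transactions on Automatic Control*, 61(5):1255–1268, 2016.

## A THE PIVOT

Write $\varphi$ for the standard normal density. Consider a pair with displacement $\delta$ and midpoint $m$, decided by the sign of $v^\top(x-m)+b$ with $v\ne0$. Projecting onto $v$ gives

$$e_{\rm bal}=\tfrac12\big[\Phi(-\alpha-\beta)+\Phi(-\alpha+\beta)\big],\qquad \alpha=\frac{v^\top\delta}{2\|v\|},\quad\beta=\frac b{\|v\|}.\tag{3}$$

**Proof of Lemma 1.** Part (a) follows from (2) and the fact that the classes of $A$ share their last write.

For (b), put $\delta=\mu_j-\mu_a$, $D=\|\delta\|$ and $\theta=\Lambda^2/M\le1/8$. By (2),

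$$v=\delta-\frac{\mu_j-\mu_z}{M},\qquad b=-\frac{\|m-\mu_z\|^2-\|m-\mu_j\|^2}{2M}.$$

Hence $\|v-\delta\|\le\theta D$ and $|b|\le(\Lambda^2+\Lambda)D^2/(2M)\le\theta D^2$. The angle between $v$ and $\delta$ is acute, with sine at most $\theta$. Therefore

$$(1-\theta^2)D/2\le\alpha\le D/2,\qquad|\beta|\le\tfrac87\theta D\le D/7,$$

and $[\alpha-|\beta|,\alpha+|\beta|]\subset[D/3,2D/3]$.

The function $t\mapsto\Phi(-t)$ has first derivative $-\varphi(t)$ and second derivative $t\varphi(t)$. Taylor's theorem gives

$$\Phi(-\alpha)-\Phi(-D/2)\le\tfrac12\theta^2D\,\varphi(D/3),$$

$$e_{\rm bal}-\Phi(-\alpha)\le\tfrac12\beta^2\cdot\tfrac{2D}3\,\varphi(D/3)\le\tfrac12\theta^2D^3\varphi(D/3).$$

With $t=D/3$, the two bounds sum to $\frac12\theta^2(3t+27t^3)\varphi(t)$. Since $t\varphi(t)\le0.25$ and $t^3\varphi(t)\le0.47$, this is at most $7\theta^2$. ∎

**Proof of Corollary 2.** By the choice of $z$, every inserted $j$ satisfies

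$$\|\mu_j-\mu_z\|\le\|\mu_j-\mu_p\|+\|\mu_p-\mu_z\|\le2\|\mu_j-\mu_p\|.$$

Lemma 1 with $\Lambda=2$ gives the pairwise claims.

Let $q_1,\dots,q_n$ be the densities of the written classes. Then $2\xi(i,j)$ is the integral of $|q_i-q_j|$ over the set where the pair rule disagrees with the Bayes pair rule. Wherever the argmax picks $i$ and the multiclass Bayes rule picks $j\ne i$, the pair $(i,j)$ is in such disagreement, up to a null set. The multiclass excess there has density $(q_j-q_i)/n$. So the multiclass excess is at most $\frac2n\sum_{i<j}\xi(i,j)$. Fewer than $n$ terms are nonzero, and each is at most $112/M^2$. ∎

## B RIGIDITY

On the simplex, row $j$ has direction $w_j=e_j-\pi$, where $\pi$ is the share vector of its last write. Put $\Delta_{ij}=w_i-w_j$, and let $\sigma_{ij}$ be the distance of $\Delta_{ij}$ from the line spanned by $e_i-e_j$. Brackets denote coordinates. With $P_{ij}=\Delta_{ij}[i]+\Delta_{ij}[j]$,

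$$\sigma_{ij}^2=\tfrac12P_{ij}^2+\sum_{k\ne i,j}\Delta_{ij}[k]^2.\tag{4}$$

**Lemma 8 (Tilt costs error).** *On the simplex, $\xi(i,j)\ge\sigma_{ij}^2/80$, whatever constants are added to the rows.*

*Proof.* All shares lie in $[0,1)$, so $\Delta_{ij}^\top(e_i-e_j)>0$ and the angle $\psi$ between these two vectors is acute. For $\alpha\ge0$, expression (3) is smallest at $\beta=0$, because an interval of length $2\alpha$ has most Gaussian mass when centred. Here $\alpha=\cos\psi/\sqrt2$, so

$$\xi(i,j)\ge\frac{\varphi(1/\sqrt2)}{\sqrt2}(1-\cos\psi)\ge\frac{\sin^2\psi}{10}.$$

Each row direction has norm at most $\sqrt2$, so $\sin^2\psi\ge\sigma_{ij}^2/8$. ∎

**Proof of Lemma 3.** Let $w_y=e_y-\pi$ be the direction of $y$ at the fixed moment. Take the directions of the classes in $J$ at the end of the run. Their last writes belong to the run, and so contain no class of $S$.

The directions of $S$ do not change during the run. They date from before $y$ was written, so $w_s[y]=0$ for $s\in S$. Every positive share in the run is at least $1/N$. By Lemma 8 it suffices to show that

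$$\max_{i\in\{y\}\cup J}\ \sum_{s\in S}\sigma_{is}^2\ \ge\ \frac{|S|}{35N^2}.\tag{5}$$

*Case 1: $J=\{u,v\}$, with the same last write.* Then $w_u[u]-w_v[u]=1$. For distinct $s,s'\in S$, expanding the left side gives

$$P_{us}-P_{ys}-\Delta_{vs}[u]+\Delta_{ys'}[s]-\Delta_{us'}[s]=w_u[u]-w_v[u]-w_y[y]+w_s[y]=\pi_y.$$

By (4) and the Cauchy–Schwarz inequality,

$$N^{-2}\le7\big(\sigma_{us}^2+\sigma_{ys}^2+\sigma_{vs}^2+\sigma_{ys'}^2+\sigma_{us'}^2\big).$$

Order $S$ cyclically, let $s'$ be the successor of $s$, and sum over $s$. This gives (5).

*Case 2: $J=\{u,v\}$, with different last writes.* Say that $v$'s is the later one. It omits $u$, so $w_v[u]=0$, whereas $w_y[u]\le-1/N$. For each $s\in S$,

$$\sigma_{vs}+\sigma_{ys}\ge\Delta_{vs}[u]-\Delta_{ys}[u]\ge1/N.$$

*Case 3: $J=\{u\}$.* The last write of $u$ contains some $v\ne u$, so $w_u[v]\le-1/N$ and $v\notin S$. If $v=y$, then $\sigma_{us}\ge|\Delta_{us}[y]|\ge1/N$. Otherwise $w_y[v]=0$, and

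$$\sigma_{us}+\sigma_{ys}\ge\Delta_{ys}[v]-\Delta_{us}[v]\ge1/N.$$

In Cases 2 and 3, squaring and summing over $s$ shows that the maximum in (5) is at least $|S|/(4N^2)$. ∎

**Lemma 9 (Disjoint writes).** *On the simplex, suppose $F$ is still the last write of all its classes. If the last write of $s$ shares no class with $F$, then $L(s)\ge1/160$.*

*Proof.* Let $F$ have $m\ge2$ distinct classes and share vector $\pi$. For each such class $j$, equation (4) gives $\sigma_{js}^2\ge\sum_{i\ne j}\pi_i^2$. The sum over $j$ is at least $(m-1)\|\pi\|^2\ge(m-1)/m\ge1/2$. Apply Lemma 8. ∎

## C THE REPLAY LAW

**Proof of Theorem 4.** Refitting all classes at each arrival has zero excess and total size at most $n^2$. For $\varepsilon>0$, one may instead take the first class as pivot and insert the others with $M=\lceil32\varepsilon^{-1/2}\rceil$. By Corollary 2 this meets the requirement, and its total size is at most $2Mn$.

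For the lower bound, let $N_t$ be the total size of the writes made between arrival $t$ and the next arrival, for $t\ge2$. If $N_t\le t-2$, then at least two old classes are untouched, since one exemplar belongs to the new class. Apply Lemma 3 with $y=t$ and the fixed moment at the end of the run. Some pair then has excess at least $1/(2800N_t^2)$. Hence

$$N_t\ge\min\{t-1,(2800\varepsilon)^{-1/2}\}.$$

Summing over $t$ proves the claim. ∎

**Proof of Corollary 5.** Put $M=\lceil8\Lambda^2\varepsilon^{-1/2}\rceil$. Refit jointly until $M-1$ classes have arrived, and let $A$ be the set of those classes. Write each later class $j$ as $A+\{j\}$. Lemma 1 applies with $z$ the latest arrival. ∎

## D THE COMPETITIVE FRONTIER: UPPER BOUNDS

Every write has size at least two. Setting $K=0$ and $c=r=\ell=1$ therefore changes all costs by bounded factors. We use these values from now on.

Each queried class either pays rent or appears in a write, so $\mathrm{OPT}$ is at least the number of distinct queried classes. In particular, never writing has ratio at most $T$. This settles the first row of the table.

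Until two classes have arrived, no schedule can write. Those rounds cost at most $\mathrm{OPT}$, and we omit them. Afterwards, let $V_t$ consist of the first two arrivals and all classes queried before round $t$. This set starts with two members and gains at most one per round.

Let $k$ count the classes that are queried or are among the first two, so $k\le3\,\mathrm{OPT}$. The policies below write only classes of $V_t$. First queries cost them at most $k$ in rent altogether.

**Covering.** In round $t$, write $V_t$ if it has an unwritten member and $|V_t|\le\sqrt t$. No excess ever arises. There are at most $k$ writes, each of size at most $\sqrt T$. A repeated query pays rent only if $t<k^2$, which happens in at most $\min\{k^2,T\}\le k\sqrt T$ rounds. The total is $O(k\sqrt T)$.

**Deterministic.** Let $M_t$ be the least power of two that is at least $32t^{1/3}$, and use the first arrival as pivot. Build $V_t$ initially and whenever $M_t$ changes. Otherwise insert each new member of $V_t$.

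Each class is inserted at most once per value of $M_t$, so the writes cost at most $4kM_T$. By Corollary 2, every load in round $t$ is at most $112k/M_t^2\le kt^{-2/3}$. The total is $O(kT^{1/3})$.

**Randomized.** Let $M_t$ be the least power of two that is at least $32t^{1/4}$. Each time $|V_t|$ reaches a power of two, including at the start, draw a new pivot uniformly from $V_t$. The policy has two modes.

- While $|V_t|\le M_t$, write $V_t$ jointly at the start and whenever $V_t$ or $M_t$ changes.
- While $|V_t|>M_t$, use pivot writes. Build $V_t$ on entering this mode and whenever the pivot or $M_t$ changes. Otherwise insert each new member.

Fix a value $M$ of $M_t$. During the rounds with this value, the policy can only move from the first mode to the second. Joint writes cost at most $kM$, and the first build costs at most $2kM$. Builds for new pivots occur at doubling sizes and cost at most $4kM$. Insertions cost at most $2kM$. Summed over $M$, the writes cost at most $18kM_T=O(kT^{1/4})$.

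Excess arises only in the second mode, and hence only when $t<k^4$. The set $V_t$, the mode and the query do not depend on the policy's coins. The queried class is therefore the pivot with probability at most $2/|V_t|$. By Corollary 2 its expected load is at most

$$\frac{112}{M_t^2}\Big(1+\frac2{|V_t|}\cdot|V_t|\Big)\le t^{-1/2}.$$

These loads sum to at most $2\min\{\sqrt T,k^2\}\le2kT^{1/4}$. ∎

## E THE COMPETITIVE FRONTIER: LOWER BOUNDS

All instances lie on the simplex, and all classes arrive in round 1. The offline schedule writes one set containing every class that will be queried, and then pays nothing further. We may assume that $T$ is large.

For the randomized bounds we give a distribution on instances and bound the expected cost of every deterministic policy. Averaging then gives, for each randomized policy, one instance with the same bound.

### E.1 Unanchored policies

Use $2T$ classes. Query class 1 for $\lceil T/2\rceil$ rounds, and then query one uniformly random class $y$ for the remaining rounds. Thus $\mathrm{OPT}\le2$.

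Consider the end of the first stage. A policy that has written nothing has paid at least $T/2$. A policy that has written at least $T$ classes has paid at least $T$.

In the remaining case, $y$ is unwritten with probability at least $1/2$. Each later query then costs $1$ while $y$ stays unwritten. Once $y$ is written, each query costs at least $1/160$, by Lemma 9 applied to the policy's first write. The expected cost is $\Omega(T)$. ∎

### E.2 A random phase construction

Use $2N^2$ classes, and let $H$ be a fixed set of $2N$ of them. There are $N$ phases of $Q$ rounds each. Every phase independently draws a uniformly random class $y$. Each query of the phase is, independently, $y$ with probability $1/2$ and otherwise uniform on $H$. Leftover rounds query $H$. Every such instance has $\mathrm{OPT}\le3N$.

Call a phase *fresh* if the writes before it cost less than $N^2$ in total and its class $y$ is unwritten when it begins. Call a round of a fresh phase *frugal* if the phase's writes, up to and including that round, cost less than $N$.

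**Lemma 10 (Phase accounting).** *Suppose that in every frugal round, given the history and $y$, the query has expected cost at least $\kappa$. If $Q\kappa\ge c_0N$ with $c_0\le1$, then the expected total cost is at least $c_0N^2/4$.*

*Proof.* If the total write cost reaches $N^2$ with probability at least $1/2$, we are done. Otherwise, each phase begins with write cost below $N^2$ with probability at least $1/2$. Fewer than half the classes are then written, so the phase is fresh with probability at least $1/4$.

Given freshness, let $q$ be the probability that the phase's writes cost at least $N$. Each round is frugal with probability at least $1-q$, and frugality is decided before the query is drawn. The phase therefore has conditional expected cost at least $qN+(1-q)Q\kappa\ge c_0N$. Sum over the phases. ∎

**Covering and unanchored writes.** Take $N=Q=\lfloor\sqrt T\rfloor$ and consider a frugal round. If $y$ is unwritten, or at least $N/2$ classes of $H$ are unwritten, the query has expected cost at least $1/8$.

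Otherwise, more than $N/2$ classes of $H$ are written and untouched in this phase. Since $y$ is written, the latest write belongs to this phase. It is not covering, so it is unanchored. By Lemma 9, each of those untouched classes has load at least $1/160$.

Thus $\kappa=1/1280$ is valid. Lemma 10 gives expected cost $\Omega(N^2)$, and the ratio is $\Omega(\sqrt T)$. ∎

**All writes, randomized.** Take $N=\lfloor T^{1/4}\rfloor$ and $Q=N^3$, and consider a frugal round. If $y$ or any class of $H$ is unwritten, the query has expected cost at least $1/(4N)$.

Otherwise let $S$ be the set of classes of $H$ untouched in this phase, so $|S|\ge N$. Lemma 3, with the present as the fixed moment, gives a written class $i\notin S$ with $L_S(i)\ge1/(2800N)$. Excess is symmetric, so $\sum_{s\in S}L(s)\ge1/(2800N)$.

Each $s\in S$ is queried with probability at least $1/(4N)$, so $\kappa=1/(11200N^2)$ is valid. Lemma 10 gives expected cost $\Omega(N^2)$, and the ratio is $\Omega(T^{1/4})$. ∎

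### E.3 All writes, deterministic

Take $N=\lfloor T^{1/3}\rfloor$, with the same $2N^2$ classes and set $H$. Use $N$ phases of $N^2$ rounds, and put $\kappa=1/(2800N)$. The adversary simulates the policy, so the stream below can be fixed in advance. Queries not specified below go to $H$.

If every class is written when a phase begins, the policy has already paid at least $2N^2$. Otherwise choose an unwritten class $y$. While the phase's writes cost less than $N$, choose each query by the first rule that applies.

1. If a class of $H\cup\{y\}$ is unwritten, query it.
2. If $L(y)\ge\kappa$, query $y$.
3. Query a class of $J$ with load at least $\kappa$. The set $J$ is chosen as in Lemma 3 the first time this rule is reached in the phase, and is then kept fixed.

Rule 3 can always be carried out. Let $S$ be the set of classes of $H$ untouched in the phase so far. They were written before the phase, and $|S|\ge N$. At the moment $J$ was fixed,

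$$L_S(y)\le L(y)<\kappa\le\frac{|S|}{2800N^2}.$$

Lemma 3, applied to the phase's writes so far, therefore gives some $u\in J$ with $L(u)\ge\kappa$ now.

Each phase thus costs at least $\min\{N,N^2\kappa\}=N/2800$. It queries at most three classes outside $H$, so $\mathrm{OPT}\le5N$. The ratio is at least $N/14000=\Omega(T^{1/3})$. This completes the proof of Theorem 6. ∎

## F COMPULSORY OFFSETS

**Proof of Proposition 7.** If all means have the same norm, all rows receive the same offset and no pair rule changes. The simplex has equal norms, so the last claim follows. Covering writes also give all rows the same offset, so the upper bounds $n^2$ and $O(\sqrt T)$ remain valid in every geometry.

For the lower bounds, take $\mu_j=\omega+e_j$. With its offset, a row whose last write has share vector $\pi$ equals $g_j(x)-(\omega+\pi)^\top x$.

Let $i$ and $j$ have different last writes, with share vectors $\pi$ and $\pi'$. The later write omits one of the two classes, so $\pi\ne\pi'$. In the notation of (3),

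$$v=e_i-e_j-(\pi-\pi'),\qquad b=-(\pi-\pi')^\top\big(\omega+\tfrac12(e_i+e_j)\big).$$

The vector $v$ does not depend on $\omega$, and it is nonzero as in Lemma 8.

Fix a size bound $B$. Writes of size at most $B$ have finitely many share vectors. Let $\omega$ tend to infinity along a direction orthogonal to none of their nonzero differences. Then $|\beta|\to\infty$ in each of the finitely many cases, and

$$\xi(i,j)\to\tfrac12-\Phi(-1/\sqrt2)>\tfrac14.$$

So for one fixed $\omega$, any two classes with different last writes of size at most $B$ have excess above $1/4$.

For the replay bound take $B=n^2$. Either some write has size above $n^2$, or after each arrival all arrived classes share their last write. In both cases the total size is $\Omega(n^2)$.

For the ratio, use the construction of Appendix E.2 on these means, with $N=Q=\lfloor\sqrt T\rfloor$ and $B=N^2$. Lemma 10 does not depend on the geometry. In a frugal round, all writes so far have size at most $B$. As before, either the expected rent is at least $1/8$, or more than $N/2$ written classes of $H$ lie outside the latest write. Each such class has load above $1/4$. Thus $\kappa=1/32$ is valid, and the ratio is $\Omega(\sqrt T)$. ∎
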